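\documentclass[onecolumn,journal,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\one}{\mathbb I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bT}{\mathbf T}
\newcommand{\E}{\mathbb E}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Change point detection with prescribed precision:\\ a proof by sliding the window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov sequence changes its transition law at a geometrically distributed moment $\theta$. The observer wants to maximize the probability of stopping at most $d_1$ steps after $\theta$ and at most $d_2$ steps before it. Ochman-Gozdek, Sarnowski and Szajowski described the optimal rule and its value. We prove their theorem using only Fubini's theorem and monotone convergence. Each further observation shifts the window of acceptable values of $\theta$ by one, so that one value is gained and one is lost. Consequently the optimal rule compares a single likelihood ratio with a bounded threshold, and its optimality follows from a telescoping sum. If $\theta=0$ has positive probability, the original statement needs a correction, which the same sum provides.
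\end{abstract}

\begin{center}\small
\textbf{AMS Subject Classification:} \emph{Primary:} 60G40; \emph{Secondary:} 62L15
\end{center}

\section{Introduction}
\IEEEPARstart{L}{et} the states $X_0,X_1,\ldots$ be revealed one at a time. They follow one Markov kernel before a hidden moment $\theta$ and another kernel from that moment on. An alarm at time $\tau$ succeeds if the window $[\tau-d_1,\tau+d_2]$ contains $\theta$. Questions of this type originate in quality control (Shewhart~\cite{She}), and their Bayesian theory goes back to Shiryaev~\cite{Shi61}. Bojdecki~\cite{Boj} proposed maximizing the probability of success and treated independent observations. Sarnowski and Szajowski~\cite{SS} solved the Markov case for $d_1=d_2$. The theorem for arbitrary $d_1,d_2$ is due to Ochman-Gozdek, Sarnowski and Szajowski~\cite[Theorem~III.1]{OSS}.

The proof in \cite{OSS} rests on ten lemmata. It computes the posterior process, builds a Markov state from it, and applies an existence theorem from \cite{Boj} together with the Markov stopping theory of \cite{Shi78}. In related problems the posterior has been avoided by passing to the no-change law. Moustakides~\cite{Mou} does so for a window of one sample. Tajer and Heydari~\cite{TH} treat longer windows for independent data under a run length constraint. Muravlev, Shiryaev and Zhitlukhin~\cite{MSZ} treat fractional Brownian motion with a uniform prior. This reduction requires absolute continuity, and it leaves a stopping problem whose payoff is a sum or an integral of likelihood ratios, in general unbounded.

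We work with the increments of the payoff, which involve only the two ends of the window. The threshold is then bounded, and the success probability of a rule equals a constant minus a sum of nonnegative terms. No posterior process, martingale, change of measure or theorem on optimal stopping is needed. The devices themselves are classical. Terminal payoffs are converted to running ones in \cite{PS} and, for disorder problems, in \cite{BDK}. Lemma~\ref{lem:loss} is the verification step of dynamic programming (cf.~\cite{CRS}), written with densities as in the Neyman--Pearson lemma. Our contribution is the threshold equation~\eqref{eq:T} and the proof to which it leads.

The statement in \cite{OSS} needs one correction. It admits $\pi=\bP(\theta=0)>0$, but Lemma~III.2 there uses $\bP(\theta\ge1)=1$. The proposed rule never stops before $d_1+1$, so it succeeds with probability at most $1-\pi$. The constant rule $d_1$ succeeds with probability at least $\pi$. Hence the optimality claim is false for $\pi>1/2$. We prove the theorem as stated for $\pi=0$, which is the same as conditioning on $\theta\ge1$, and we find the optimal rule and the value for every $\pi$.

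Section~\ref{sec:form} fixes the model. Section~\ref{sec:sol} contains the proof, apart from two short calculations placed in the Appendix.

\section{Formulation of the problem}\label{sec:form}
Fix $p\in(0,1)$ and $\pi\in[0,1)$, and put $q=1-p$, $\bar\pi=1-\pi$. Under $\bP_x$ the sequence starts at $X_0=x$, and
\[
\bP_x(\theta=0)=\pi,\qquad \bP_x(\theta=j)=\bar\pi qp^{j-1},\quad j\ge1 .
\]
The state space $(\E,\mathcal B)$ carries a $\sigma$-finite measure $\mu$ and two jointly measurable transition densities $f^0$, $f^1$. Given $\theta$ and $X_0,\ldots,X_{n-1}$, the state $X_n$ has density $f^0_{X_{n-1}}$ if $n<\theta$, and $f^1_{X_{n-1}}$ if $n\ge\theta$.

Let $d_1,d_2\ge0$ be integers. The problem is to maximize
\begin{equation}\label{eq:problem}
J(\tau)=\bP_x(-d_1\le\theta-\tau\le d_2)
\end{equation}
over all stopping times $\tau$ of $X$. As in \cite{OSS}, the value $\tau=\infty$ counts as a failure.

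We write $d=d_1$, $w=d_1+d_2+1$ and $\ux_{k,n}=(x_k,\ldots,x_n)$, and we put
\[
L_m(\ux_{k,n})=\prod_{\substack{k<i\le n\\ i\le n-m}}f^0_{x_{i-1}}(x_i)
\prod_{\substack{k<i\le n\\ i>n-m}}f^1_{x_{i-1}}(x_i),
\qquad \Lambda_m=\frac{L_m}{L_0}.
\]
Empty products equal $1$, and $\Lambda_m=\infty$ where $L_0=0$. With $x_0=x$, the conditional density of $(X_1,\ldots,X_n)$ is
\begin{equation}\label{eq:dens}
L_0(\ux_{0,n})\ \text{ given }\theta=j>n,\qquad
L_{d+1}(\ux_{0,n})\ \text{ given }\theta=n-d\ge0 .
\end{equation}
A stopping time is regarded as a function of the path, so $\{\tau=n\}$, $\{\tau>n\}$ and $\{\tau\ge n\}$ are subsets of $\E^n$. An integral written without a differential is taken with respect to $\mu(dx_1)\cdots\mu(dx_n)$, with $x_0=x$. For $n=0$ it means evaluation at $x$. Finally, $a^\pm=\max\{\pm a,0\}$.

\section{Solution of the problem}\label{sec:sol}
When the observer continues at time $n$, the point $n+d_2+1$ enters the window and the point $n-d$ leaves it.

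\begin{lemma}\label{lem:slide}
If $N\ge0$ is an integer and $\tau\ge N$, then $J(\tau)=J(N)+\sum_{n\ge N}\Delta_n$, where
\[
\Delta_n=\bP_x(\tau>n,\ \theta=n+d_2+1)-\bP_x(\tau>n,\ \theta=n-d).
\]
\end{lemma}
\begin{proof}
For finite and infinite $\tau$ alike,
\[
\one_{\{\theta\le\tau+d_2\}}=\one_{\{\theta\le N+d_2\}}+\sum_{n\ge N}\one_{\{\tau>n,\ \theta=n+d_2+1\}},
\qquad
\one_{\{\theta<\tau-d\}}=\one_{\{\theta<N-d\}}+\sum_{n\ge N}\one_{\{\tau>n,\ \theta=n-d\}} .
\]
Take expectations and subtract.
\end{proof}

The threshold is obtained from the following operator on bounded measurable functions on $\E^{d+1}$:
\begin{equation}\label{eq:T}
\bT u(\ux_{0,d})=p^w+p\int_\E\bigl(u(\ux_{1,d+1})-\Lambda_{d+1}(\ux_{0,d+1})\bigr)^+
f^0_{x_d}(x_{d+1})\,\mu(dx_{d+1}).
\end{equation}

\begin{lemma}\label{lem:t}
The functions $t_0=p^w$, $t_{k+1}=\bT t_k$ increase to a function $t$ with $t=\bT t$ and $p^w\le t\le p^w/q$.
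\end{lemma}
\begin{proof}
The operator $\bT$ is monotone and $t_1\ge t_0$. If $u\le p^w/q$, then $\bT u\le p^w+p^{w+1}/q=p^w/q$. So the sequence is increasing and bounded, and $t=\bT t$ by monotone convergence.
\end{proof}

For $n\ge d$ define the integrable function
\[
y_n(\ux_{0,n})=\bar\pi qp^{n-d-1}\,t(\ux_{n-d,n})L_0(\ux_{0,n})-\bP_x(\theta=n-d)\,L_{d+1}(\ux_{0,n}).
\]
If $n>d$, then $\bP_x(\theta=n-d)=\bar\pi qp^{n-d-1}$, and therefore
\begin{equation}\label{eq:sign}
y_n(\ux_{0,n})=\bar\pi qp^{n-d-1}L_0(\ux_{0,n-d-1})
\bigl[t(\ux_{n-d,n})L_0(\ux_{n-d-1,n})-L_{d+1}(\ux_{n-d-1,n})\bigr].
\end{equation}
A rule loses exactly $y_n^+$ by stopping at time $n$ and $y_n^-$ by continuing, in the following sense.

\begin{lemma}\label{lem:loss}
If $\tau\ge N\ge d$, then
\begin{equation}\label{eq:loss}
J(\tau)=J(N)+\int_{\E^N}y_N^+-\sum_{n\ge N}R_n(\tau),
\qquad\text{where}\quad R_n(\tau)=\int_{\{\tau=n\}}y_n^++\int_{\{\tau>n\}}y_n^-\ \ge0 .
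\end{equation}
\end{lemma}
\begin{proof}
Let $n\ge d$. By \eqref{eq:sign},
\begin{equation}\label{eq:plus}
y_{n+1}^+=\bar\pi qp^{n-d}L_0(\ux_{0,n+1})\bigl(t(\ux_{n-d+1,n+1})-\Lambda_{d+1}(\ux_{n-d,n+1})\bigr)^+ ,
\end{equation}
both sides being zero where $L_0(\ux_{0,n+1})=0$. The equation $t=\bT t$ now gives
\[
\int_\E y_{n+1}^+\,\mu(dx_{n+1})=\bar\pi qp^{n-d-1}L_0(\ux_{0,n})\bigl(t(\ux_{n-d,n})-p^w\bigr).
\]
Since $\bar\pi qp^{n-d-1+w}=\bP_x(\theta=n+d_2+1)$, it follows that
\[
y_n-\int_\E y_{n+1}^+\,\mu(dx_{n+1})
=\bP_x(\theta=n+d_2+1)L_0(\ux_{0,n})-\bP_x(\theta=n-d)L_{d+1}(\ux_{0,n}).
\]
By \eqref{eq:dens}, the integral of the right side over $\{\tau>n\}$ is $\Delta_n$. Thus, with $a_n=\int_{\{\tau\ge n\}}y_n^+$,
\[
\Delta_n=\int_{\{\tau>n\}}y_n-a_{n+1}=a_n-a_{n+1}-R_n(\tau).
\]
The bound $t\le p^w/q$ gives $0\le a_n\le p^{n+d_2}\to0$. Sum over $n\ge N$ and apply Lemma~\ref{lem:slide}.
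\end{proof}

Identity \eqref{eq:loss} already solves the problem: one should follow the sign of $y_n$. It remains to express the answer through the functions used in \cite{OSS}. These are\footnote{In the statement of \cite[Lemma~III.5]{OSS} the sum defining $r_0$ runs from $0$ to $d_1$ and contains $L_{-1}$. We take the range obtained in the proof of that lemma.}
\begin{align*}
g(\ux_{0,d+1})&=1-p^{d_2}+q\sum_{m=1}^{d+1}p^{-m}\Lambda_m(\ux_{0,d+1}),\\
r_0(\ux_{0,d})&=p\Bigl[1-p^{d_2}+q\sum_{m=1}^{d+1}p^{-m}\Lambda_{m-1}(\ux_{0,d})\Bigr],\\
r_{k+1}(\ux_{0,d})&=p\int_\E\max\{g(\ux_{0,d+1}),\,r_k(\ux_{1,d+1})\}\,f^0_{x_d}(x_{d+1})\,\mu(dx_{d+1}).
\end{align*}
If $f^0$ has zeros, the formulae are read as follows. The $r_k$ are defined where $L_0>0$. Where $L_0(\ux_{0,d+1})=0$, the function $g$ is infinite and counts as the larger term in every comparison. The products $gf^0$ and $gL_0$ are then evaluated by cancelling against the denominators, as in the computation of $r_0$ in \cite{OSS}. These conventions have no effect if $f^1$ vanishes wherever $f^0$ does.

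\begin{lemma}\label{lem:dict}
The limit $r^*=\lim_k r_k$ exists, and if $L_0(\ux_{0,d+1})>0$, then
\begin{equation}\label{eq:dict}
r^*(\ux_{1,d+1})-g(\ux_{0,d+1})=qp^{-d-1}\bigl(t(\ux_{1,d+1})-\Lambda_{d+1}(\ux_{0,d+1})\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Put $c=qp^{-d-1}$. We show by induction that $r_k=r_0+c(t_k-p^w)$, which is trivial for $k=0$. If it holds for $k$, then Lemma~\ref{lem:diff} gives $r_k-g=c(t_k-\Lambda_{d+1})$, with arguments as in \eqref{eq:dict}. Insert $\max\{g,r_k\}=g+c(t_k-\Lambda_{d+1})^+$ into the definition of $r_{k+1}$. By Lemma~\ref{lem:int} and \eqref{eq:T}, the result is $r_0+c(t_{k+1}-p^w)$. Now let $k\to\infty$.
\end{proof}

For $\pi=0$, parts (a) and (b) below give Theorem~III.1 of \cite{OSS}. The factor $\bar\pi$ in (b) and the extra decision in (c) are the corrections needed for $\pi>0$.

\begin{theorem}
(a) The stopping time
\begin{align*}
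\tau^*&=\inf\Bigl\{n\ge d+1:\ 1-p^{d_2}+q\sum_{m=1}^{d+1}
\frac{L_m(\uX_{n-d-1,n})}{p^mL_0(\uX_{n-d-1,n})}\ge r^*(\uX_{n-d,n})\Bigr\}\\
&=\inf\bigl\{n\ge d+1:\ \Lambda_{d+1}(\uX_{n-d-1,n})\ge t(\uX_{n-d,n})\bigr\}
\end{align*}
maximizes \eqref{eq:problem} among all $\tau\ge d+1$. If $\pi=0$, it maximizes \eqref{eq:problem} among all stopping times.

(b) We have $J(\tau^*)=\bar\pi v(x)$, where, with $x_0=x$,
\[
v(x)=p^{d+1}\int_{\E^{d+1}}\max\{g(\ux_{0,d+1}),\,r^*(\ux_{1,d+1})\}\,
L_0(\ux_{0,d+1})\,\mu(dx_1)\cdots\mu(dx_{d+1}).
\]

(c) For every $\pi\in[0,1)$, the maximum of \eqref{eq:problem} over all stopping times is attained by
\[
\hat\tau=\begin{cases}d,&\text{if }y_d(\uX_{0,d})<0,\\ \tau^*,&\text{otherwise,}\end{cases}
\qquad\text{where}\quad y_d=\bar\pi\,\frac qp\,tL_0-\pi L_d .
\]
It equals $\bar\pi v(x)+\int_{\E^d}y_d^-$.
\end{theorem}
\begin{proof}
Part (a). The two descriptions of $\tau^*$ agree by \eqref{eq:dict}, and where $L_0(\uX_{n-d-1,n})=0$ both inequalities hold. For $n>d$, the second description and \eqref{eq:sign} show that $y_n\le0$ on $\{\tau^*=n\}$ and $y_n\ge0$ on $\{\tau^*>n\}$. Hence $R_n(\tau^*)=0$ for all $n>d$, and \eqref{eq:loss} with $N=d+1$ proves the first claim. If $\pi=0$, then $y_d\ge0$, so the second claim is a case of (c).

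Part (b). The same identity gives $J(\tau^*)=J(d+1)+\int_{\E^{d+1}}y_{d+1}^+$. Here $J(d+1)=\bP_x(1\le\theta\le w)=\bar\pi(1-p^w)$. By \eqref{eq:plus}, and then by Lemma~\ref{lem:int} and \eqref{eq:dict},
\[
J(\tau^*)=\bar\pi\Bigl[1-p^w+q\int_{\E^{d+1}}(t-\Lambda_{d+1})^+L_0\Bigr]
=\bar\pi p^{d+1}\int_{\E^{d+1}}\bigl[g+(r^*-g)^+\bigr]L_0=\bar\pi v(x).
\]

Part (c). Success with $\tau<d$ implies $0\le\theta\le d+d_2$, in which case stopping at $d$ also succeeds. So $J(\tau)\le J(\max\{\tau,d\})$, and it suffices to consider $\tau\ge d$. (This is the postponement step of \cite{SS,OSS}, with $d$ in place of $d+1$.) The sign argument of (a) and the definition of $\hat\tau$ give $R_n(\hat\tau)=0$ for all $n\ge d$. Thus $\hat\tau$ is optimal by \eqref{eq:loss} with $N=d$. That identity also gives $J(\hat\tau)-J(\tau^*)=R_d(\tau^*)=\int_{\E^d}y_d^-$.
\end{proof}

\appendix[Lemmata]

\begin{lemma}\label{lem:diff}
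If $L_0(\ux_{0,d+1})>0$, then
$r_0(\ux_{1,d+1})-g(\ux_{0,d+1})=qp^{-d-1}\bigl(p^w-\Lambda_{d+1}(\ux_{0,d+1})\bigr)$.
\end{lemma}
\begin{proof}
Shifting the index and using $p+q=1$, we get $r_0=1-p^{d_2+1}+q\sum_{m=1}^{d}p^{-m}\Lambda_m$. For $m\le d$ we have $\Lambda_m(\ux_{1,d+1})=\Lambda_m(\ux_{0,d+1})$, so these terms cancel in the difference. What remains is $qp^{d_2}-qp^{-d-1}\Lambda_{d+1}(\ux_{0,d+1})$.
\end{proof}

\begin{lemma}\label{lem:int}
We have $p^{d+1}\int_{\E^{d+1}}gL_0=1-p^w$. If $L_0(\ux_{0,d})>0$, then also
\[
p\int_\E g(\ux_{0,d+1})f^0_{x_d}(x_{d+1})\,\mu(dx_{d+1})=r_0(\ux_{0,d}).
\]
\end{lemma}
\begin{proof}
Each $L_m$ is a probability density, so the first expression equals $p^{d+1}(1-p^{d_2})+q\sum_{m=1}^{d+1}p^{d+1-m}=1-p^w$. For the second, note that $\Lambda_m(\ux_{0,d+1})f^0_{x_d}(x_{d+1})=\Lambda_{m-1}(\ux_{0,d})f^1_{x_d}(x_{d+1})$ for $m\ge1$, and that $f^0_{x_d}$ and $f^1_{x_d}$ integrate to $1$.
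\end{proof}

\section*{Final remarks}
By part (c), the rule $\tau^*$ is optimal if and only if $y_d\ge0$ almost everywhere. Since $t$ is bounded, this fails for every $\pi>0$ when $\Lambda_d(\uX_{0,d})$ is essentially unbounded. A shift in the mean of independent normal observations, with $d_1\ge1$, is an example.

The operator $\bT$ is a contraction with constant $p$ in the supremum norm. Hence $t$ is its only bounded fixed point, and $0\le t-t_k\le p^{w+k+1}/q$. For independent observations and $d_1=0$ the threshold is constant, and $\tau^*$ is the Shewhart rule, in agreement with \cite{Boj,Mou}.

\end{document}
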